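# THE EXACT ORDER OF RAYLEIGH QUOTIENT ITERATION IN CONSTRAINED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen's generalized Rayleigh quotient iteration converges at least quadratically near a nondegenerate solution, and at least cubically when a quadratic error term $Q$ vanishes. We determine which orders actually occur. For $C^\infty$ data on a constraint manifold of dimension $d$, the order, defined through multi-step error estimates, is either infinite or a weak Perron number of degree at most $d$. It equals 2 exactly when $Q$ is not nilpotent. If the $s$-th iterate of $Q$ vanishes, it is at least the positive root of $t^s=t^{s-1}+\dots+t+3$, and this bound is sharp. For real analytic data, the order is the exact R-order from almost every nearby starting point. Conversely, every weak Perron number $\rho\ge2$ is the order at an eigenpair of some real tensor, not necessarily symmetric. The proof extends to all dimensions a theorem of Favre and Jonsson on attraction rates in dimension two.

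**Key words.** Rayleigh quotient, Lagrange multiplier, order of convergence, Perron number, valuation, tensor eigenpair.

**AMS subject classifications.** 65H10, 65F15, 15A69, 32H50, 13A18

## 1. Introduction

Let $E_{in},E_{out},E_L$ be Euclidean spaces, the first two of equal dimension. Following Nguyen [13], we study the system

$$\boldsymbol L(\boldsymbol x,\boldsymbol\lambda)=0,\qquad \boldsymbol C(\boldsymbol x)=0, \tag{1.1}$$

with a vector Lagrangian $\boldsymbol L:E_{in}\oplus E_L\to E_{out}$ and a constraint $\boldsymbol C:E_{in}\to E_L$. Linear, nonlinear and tensor eigenproblems have this form, as do the critical point equations of constrained optimization.

Fix a solution $(\boldsymbol v,\boldsymbol\mu)$ and put $\mathcal M=\{\boldsymbol C=0\}$. We call the solution *nondegenerate* if, at that point:

- $\boldsymbol J_{\boldsymbol C}$ is onto, so that $\mathcal M$ is locally a manifold, of dimension $d\ge1$;
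- $\boldsymbol L_{\boldsymbol\lambda}$ has a left inverse $\boldsymbol L_{\boldsymbol\lambda}^-$;
- with $\Pi=\boldsymbol I-\boldsymbol L_{\boldsymbol\lambda}\boldsymbol L_{\boldsymbol\lambda}^-$, the map $B=\Pi\boldsymbol L_{\boldsymbol x}:T_{\boldsymbol v}\mathcal M\to\operatorname{Im}\Pi$ is invertible.

Choose a retraction $\boldsymbol r$ on $\mathcal M$ and a Rayleigh quotient, that is, a map $\mathcal R$ with $\mathcal R(\boldsymbol v)=\boldsymbol\mu$. The generalized Rayleigh quotient iteration (RQI) is $\boldsymbol x_{n+1}=\Phi(\boldsymbol x_n)$, where

$$\Phi(\boldsymbol x)=\boldsymbol r(\boldsymbol x,\eta),\qquad \Pi\boldsymbol L_{\boldsymbol x}\eta=-\Pi\boldsymbol L,\qquad \boldsymbol J_{\boldsymbol C}\eta=0, \tag{1.2}$$

with all coefficients evaluated at $(\boldsymbol x,\mathcal R(\boldsymbol x))$. We call $\boldsymbol L,\boldsymbol C,\mathcal R,\boldsymbol r$ the *data*.

The main theorem of [13] (Theorem 6.2 there) gives quadratic convergence of (1.2), a sufficient condition for cubic convergence, and a cubic Rayleigh–Chebyshev variant. The later version [14] adds to the condition a term containing the second derivative of the retraction. In that form, the condition says that the quadratic part $Q$ of $\Phi$ at $\boldsymbol v$ vanishes. For Riemannian Newton, a criterion of this kind appears in Smith [15].

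These results bound the order from below. They do not say whether RQI can be faster than quadratic when $Q\ne0$, which orders are possible, or whether typical starting points share the same order.

For $C^\infty$ data, let $c_n$ be the order of vanishing of $\Phi^n-\boldsymbol v$ at $\boldsymbol v$. This is the best exponent in the $n$-step estimate $\|\boldsymbol x_n-\boldsymbol v\|=O(\|\boldsymbol x_0-\boldsymbol v\|^{c_n})$. Since $c_{n+m}\ge c_nc_m$, Fekete's lemma shows that

$$\rho=\lim_{n\to\infty}c_n^{1/n}=\sup_{n\ge1} c_n^{1/n}\in[2,\infty] \tag{1.3}$$

exists. We call it the *order* of the iteration. A *weak Perron number* is a real algebraic integer $\rho\ge1$ whose conjugates all have modulus at most $\rho$.

Our results, Theorems 6.2 and 6.3, concern a nondegenerate solution and $C^\infty$ data.

- A finite order is a weak Perron number of degree at most $d$. In each dimension, only finitely many orders lie below any given bound.
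- The order exceeds 2 if and only if $Q$ is nilpotent under composition. For each index of nilpotency we give the best possible lower bound. The cubic criterion is the case of index one.
- If the data are real analytic, $\rho$ is the exact R-order from almost every nearby starting point.
- Every weak Perron number $\rho\ge2$ occurs for the standard RQI on a sphere, applied to a suitable real tensor that need not be symmetric.

The closest earlier work is in complex dynamics. For dominant superattracting holomorphic germs in dimension two, Favre and Jonsson [6] proved that (1.3) is a quadratic integer, that $c_n$ is comparable to $\rho^n$, and that $\rho$ governs the decay of typical orbits. Their tool is an invariant valuation, found as a fixed point on a tree. Dang and Favre [4] used invariant valuations in higher dimension to prove that the first dynamical degree of a polynomial map is algebraic under a spectral gap hypothesis.

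We take the idea of an invariant valuation from these papers. We replace the tree by contractible dual complexes, and use a counting argument to show that one sufficiently fine complex already gives the exact order. We know of no earlier proof of the results of section 5 for $d\ge3$. The volume argument in Lemma 5.3 is of the type developed by Guedj [7].

Throughout, $C$ denotes a positive constant that may change from line to line.

## 2. RQI applied to a quartic tensor

We begin with an example. Write $\boldsymbol x=(t_0,t_1,t_2)$ on the unit sphere, and let

$$f=t_0^2t_1t_2+\tfrac13t_0t_1^3+\tfrac18t_2^4,\qquad \boldsymbol L=\nabla f-\lambda\boldsymbol x .$$

This is the eigenproblem of a symmetric tensor of order four. The eigenpair $\boldsymbol v=(1,0,0)$, $\mu=0$ is nondegenerate. With $\mathcal R=\boldsymbol x^T\nabla f=4f$ and the projection retraction, (1.2) is the method O-NCM of [9].

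By Euler's identity, $\boldsymbol y=\boldsymbol x+\eta$ satisfies

$$(\nabla^2f-4f\boldsymbol I)\boldsymbol y=2\nabla f+\kappa\boldsymbol x$$

for a scalar $\kappa$. Let $O_k$ denote terms of degree at least $k$ in $(t_1,t_2)$. We have $\boldsymbol y=\boldsymbol v+O_2$, so the first row gives $\kappa=-6t_1t_2+O_3$. The other two rows then give, in the chart $(t_1,t_2)$,

$$\Phi(t_1,t_2)=\big(t_2^3+t_1O_2+O_4,\;\; t_1^2+O_3\big). \tag{2.1}$$

Here $Q=(0,t_1^2)\neq0$, so the cubic criterion does not apply. Nevertheless, the order is larger than 2.

**Lemma 2.1.** *Give the variables $t_1,\dots,t_d$ positive weights $w_1,\dots,w_d$. Suppose the Taylor series of each $\Phi_i$ is a monomial of weight $\gamma w_i$ plus terms of larger weight. Then $\rho=\gamma$.*

*Proof.* By induction, the $i$-th component of $\Phi^n$ is a monomial of weight $\gamma^nw_i$ plus terms of larger weight. Hence $\gamma^n\min w/\max w\le c_n\le\gamma^n$. □

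The weights $(\sqrt{3/2},1)$ show that (2.1) has order $\sqrt6$. In general, leading terms can cancel under composition, and weights on the coordinates are not enough. The next two sections provide a substitute.

## 3. Orders of vanishing as valuations

Let $\mathcal O=\mathbb C[[t_1,\dots,t_d]]$, with maximal ideal $\mathfrak m$ and order of vanishing $\operatorname{ord}$. By a *valuation* we mean a map $\nu:\mathcal O\to[0,\infty]$ such that

$$\nu(fg)=\nu(f)+\nu(g),\qquad \nu(f+g)\ge\min(\nu(f),\nu(g)),$$

with $\nu(0)=\infty$, $\nu(\mathbb C^*)=0$ and $0<\nu(\mathfrak m)<\infty$. Here the value of an ideal is the least value of its generators. Nonzero series are allowed to have infinite value.

Let $\mathcal V$ be the set of valuations with $\nu(\mathfrak m)=1$, with the topology of pointwise convergence. Every $\nu\in\mathcal V$ satisfies $\nu\ge\operatorname{ord}$.

The graded ring

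$$\operatorname{gr}_\nu=\bigoplus_{0\le a<\infty}\{\nu\ge a\}/\{\nu>a\}$$

is a domain. If $\nu(f)<\infty$, we write $[f]_\nu$ for the class of $f$ in degree $\nu(f)$.

Given $f_1,\dots,f_p$ of finite value, assign the weight $\nu(f_i)$ to the $i$-th variable. Every nonzero polynomial $P$ then satisfies

$$\nu(P(f_1,\dots,f_p))\ge\text{the least weight of a monomial of }P. \tag{3.1}$$

Equality holds if the classes $[f_i]_\nu$ are algebraically independent over $\mathbb C$.

**Lemma 3.1.** *Let $\nu\in\mathcal V$.*

1. *$\nu$ takes at most $(T+1)^d$ values in $[0,T]$.*
2. *If $f_0,\dots,f_d\in\mathfrak m$ have finite value, their classes in $\operatorname{gr}_\nu$ are algebraically dependent.*

*Proof.* The space $\mathcal O/\mathfrak m^{\lfloor T\rfloor+1}$ has dimension at most $(T+1)^d$. Series with distinct values in $[0,T]$ are linearly independent in it, which proves (1).

If (2) failed, equality in (3.1) would make the monomials in $f_0,\dots,f_d$ of weight at most $T$ linearly independent in the same space. For large $T$ there are at least $T^{d+1}/C$ of them, a contradiction. □

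## 4. Retractions of valuations

This section collects known results. General references are [2, 10].

Let $\pi:X\to\mathbb C^d$ be a birational morphism from a smooth affine variety. Let $z_1,\dots,z_k,y_1,\dots,y_{d-k}$ be regular functions that form local coordinates at every point of $X$. Assume $E=\{z=0\}$ is nonempty, irreducible, and mapped to $0$. For $f\in\mathcal O$, expand

$$f\circ\pi=\sum_{\alpha\in\mathbb N^k}f_\alpha z^\alpha,\qquad f_\alpha=\frac1{\alpha!}\,\partial_z^\alpha(f\circ\pi)\big|_E. \tag{4.1}$$

Each $f_\alpha$ is a regular function on $E$ and depends only on a finite jet of $f$.

For $w\in\mathbb R_{>0}^k$, the formula

$$\omega(f)=\min\{\langle w,\alpha\rangle: f_\alpha\ne0\}$$

defines a *quasi-monomial* valuation. Its finite values lie in $\mathbb Nw_1+\dots+\mathbb Nw_k$. Keeping only the terms of least weight in (4.1) embeds $\operatorname{gr}_\omega$ in the ring of regular functions on $E\times\mathbb C^k$. Izumi's inequality [8] gives a constant $C_\omega$ with

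$$\omega\le C_\omega\operatorname{ord}. \tag{4.2}$$

**Proposition 4.1** ([2, 10, 16, 17]). *Let $\mathcal B$ be a finite set of $\mathfrak m$-primary ideals. There are a compact contractible polyhedron $\Delta\subset\mathcal V$, consisting of quasi-monomial valuations, and a continuous map $\operatorname{ret}:\mathcal V\to\Delta$ such that*

$$\operatorname{ret}(\nu)\le\nu,\qquad \operatorname{ret}(\nu)(\mathfrak b)=\nu(\mathfrak b)\quad\text{for }\mathfrak b\in\mathcal B .$$

We recall how the cited results give this statement. Take a projective log resolution of $\mathfrak m$ and the ideals in $\mathcal B$ that is an isomorphism away from $0$. Let $E_i$ be the components of the fiber over $0$. After further blow-ups, their nonempty intersections are irreducible. The normalized valuations that are monomial in local equations of the $E_i$ form a copy $\Delta$ of the dual complex.

The valuation $\operatorname{ret}(\nu)$ has weights $\nu(E_i)$, the values of these equations at the center of $\nu$. The two displayed properties are the standard properties of this retraction [2, §1], [10, §4]. Each $\nu(E_i)$ is a difference of the values of two fixed $\mathfrak m$-primary ideals, so it is continuous in $\nu$.

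Finally, the homotopy type of the dual complex does not depend on the resolution [16, 17]. For the blow-up of the origin the complex is a point, so $\Delta$ is contractible.

**Lemma 4.2.** *Let $\nu_0$ be quasi-monomial and $0<\epsilon<1$. There is an $\mathfrak m$-primary ideal $\mathfrak c$ such that every valuation $\omega$ with $\omega(\mathfrak c)\ge\nu_0(\mathfrak c)$ satisfies $\omega\ge(1-\epsilon)\nu_0$.*

*Proof.* Put $\mathfrak q_a=\{\nu_0\ge a\}$. Quasi-monomial valuations are Abhyankar, so [5, Theorem A] gives a constant $e$ such that

$$\mathfrak q_{\ell a}\subset\mathfrak q_{a-e}^{\,\ell}$$

for all $\ell\in\mathbb N$ and all $a$ in the value semigroup. These ideals contain powers of $\mathfrak m$, so the inclusion passes from the algebraic local ring to $\mathcal O$.

Take $a>e/\epsilon$ in the value semigroup and $\mathfrak c=\mathfrak q_{a-e}$. For $f\ne0$ we obtain $\omega(f^N)\ge\lfloor N\nu_0(f)/a\rfloor(a-e)$. Divide by $N$ and let $N\to\infty$. □

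## 5. The order of a superlinear map

In this section $\Phi$ is any $d$-tuple of series in $\mathfrak m^2$. Let $\mathfrak a_n$ be the ideal generated by the components of $\Phi^n$, so that $\mathfrak a_0=\mathfrak m$ and $c_n=\operatorname{ord}\mathfrak a_n$. **We assume throughout the section that $\rho<\infty$.** In particular, $c_n\le\rho^n$.

Put $(\Phi_*\nu)(f)=\nu(f\circ\Phi)$. The operation $\Phi_*$ preserves inequalities between valuations, and $(\Phi_*\nu)(\mathfrak a_n)=\nu(\mathfrak a_{n+1})$.

**Proposition 5.1.** *The number $\rho$ is algebraic of degree at most $d$. There is a quasi-monomial valuation $\nu_0$ with $\Phi_*\nu_0\ge\rho\nu_0$, and $c_n\ge\rho^n/C$ for all $n$.*

*Proof.* Fix integers $J\ge d$ and $K>\rho^J$. Apply Proposition 4.1 to the ideals $\mathfrak b_j=\mathfrak a_j+\mathfrak m^K$ for $0\le j<J$. By (4.2), $\nu(\mathfrak a_1)$ is finite on $\Delta$. Hence

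$$\nu\longmapsto\operatorname{ret}\big(\Phi_*\nu/\nu(\mathfrak a_1)\big)$$

is a continuous self-map of $\Delta$. By the Lefschetz theorem it has a fixed point $\nu$. With $\gamma=\nu(\mathfrak a_1)$, we get

$$\Phi_*\nu\ge\gamma\nu,\qquad (\Phi_*\nu)(\mathfrak b_j)=\gamma\,\nu(\mathfrak b_j)\quad(0\le j<J). \tag{5.1}$$

Iterating the inequality and using (4.2) gives

$$\gamma^n\le\nu(\mathfrak a_n)\le C_\nu c_n\quad\text{for all }n, \tag{5.2}$$

so $\gamma\le\rho$. The equalities in (5.1) read

$$\min\big(\nu(\mathfrak a_{j+1}),K\gamma\big)=\gamma\min\big(\nu(\mathfrak a_j),K\big).$$

Since $K>\gamma^J$, induction gives $\nu(\mathfrak a_j)=\gamma^j$ for $j\le J$. Using $\nu\ge\operatorname{ord}$, we conclude that

$$c_J^{1/J}\le\gamma\le\rho. \tag{5.3}$$

Next we show that $\gamma$ lies in a finite set independent of $J$. The numbers $1,\gamma,\dots,\gamma^d$ are values of $\nu$. So are all sums $\sum_{j=0}^dn_j\gamma^j$ with integers $0\le n_j\le H$. Choose $H$, depending only on $d$ and $\rho$, such that

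$$(H+1)^{d+1}>\big(H(d+1)\rho^d+1\big)^d .$$

By Lemma 3.1(1), two of these sums coincide. Thus $\gamma$ is a root of a nonzero integer polynomial of degree at most $d$ with coefficients bounded by $H$.

There are finitely many such roots, and $c_J^{1/J}\to\rho$. So (5.3) forces $\gamma=\rho$ for large $J$. The remaining claims follow from (5.1) and (5.2). □

The proof gives a valuation that follows the orbit exactly for $J$ steps. We now find one that does so for all steps.

**Proposition 5.2.** *There are a coordinate function $f_0$ and a quasi-monomial $\omega\in\mathcal V$ such that, with $f_n=f_0\circ\Phi^n$ and $\xi_n=[f_n]_\omega$:*

1. *$\omega(f_n)=\rho^n$ for all $n$;*
2. *$\xi_n\mapsto\xi_{n+1}$ extends to an injective endomorphism of the $\mathbb C$-algebra $\mathbb C[\xi_0,\xi_1,\dots]$.*

*Moreover, $\rho$ is a weak Perron number.*

*Proof.* **An invariant valuation.** By Proposition 5.1, the sequence $\rho^{-n}\Phi^n_*\nu_0$ is nondecreasing. Its values on $\mathfrak m$ are bounded, by (4.2) and $c_n\le\rho^n$. Its limit is therefore a valuation $\nu\ge\nu_0$ with $\Phi_*\nu=\rho\nu$.

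Rescale $\nu$ and $\nu_0$ by the same factor so that $\nu\in\mathcal V$. Choose a coordinate $f_0$ with $\nu(f_0)=1$. Then $\nu(f_n)=\rho^n$. Composition with $\Phi$ induces an injective endomorphism $\sigma$ of $\operatorname{gr}_\nu$, and $\sigma[f_n]_\nu=[f_{n+1}]_\nu$.

**A relation.** Let $p$ be the largest integer for which $[f_0]_\nu,\dots,[f_{p-1}]_\nu$ are algebraically independent. We have $p\ge1$ because $[f_0]_\nu$ has positive degree, and $p\le d$ by Lemma 3.1(2). Since $\sigma$ is injective, any $p$ consecutive classes are independent.

The relations among $[f_0]_\nu,\dots,[f_p]_\nu$ form a nonzero ideal, homogeneous for the weights $1,\rho,\dots,\rho^p$. Choose a nonzero homogeneous relation

$$P=\sum_{k=0}^eP_k(X_0,\dots,X_{p-1})X_p^k,\qquad P_e\ne0,$$

of weight $W$. Necessarily $e\ge1$. Put $h_n=P(f_n,\dots,f_{n+p})=h_0\circ\Phi^n$. Then $\nu(h_0)>W$.

**Choice of $\omega$.** The numbers $\rho^{-n}\nu_0(h_n)$ increase to $\nu(h_0)$. Hence there are $\epsilon\in(0,1)$ and $N$ such that

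$$(1-\epsilon)\nu_0(h_n)>W\rho^n\quad\text{for }n\ge N.$$

Let $\mathfrak c$ be given by Lemma 4.2, and take an integer $K>\max(\rho^p,W\rho^N)$. Apply Proposition 4.1 to the ideals

$$\mathfrak c,\qquad (f_i)+\mathfrak m^K\ \ (i<p),\qquad (h_n)+\mathfrak m^K\ \ (n<N),$$

and set $\omega=\operatorname{ret}(\nu)$. Then

$$\omega\le\nu,\qquad \omega(f_i)=\rho^i\ \ (i<p),\qquad \omega(h_n)>W\rho^n\ \ (n\ge0). \tag{5.4}$$

For $n<N$ the last inequality follows from the choice of ideals. For $n\ge N$ it follows from Lemma 4.2, since $\omega(\mathfrak c)=\nu(\mathfrak c)\ge\nu_0(\mathfrak c)$.

**Proof of (1).** Suppose $\omega(f_j)=\rho^j$ for $n\le j<n+p$. If $P_k\neq0$, then

$$\omega\big(P_k(f_n,\dots,f_{n+p-1})\big)=\rho^n(W-k\rho^p).$$

Indeed, "$\ge$" is (3.1) for $\omega$, and "$\le$" follows from $\omega\le\nu$ and equality in (3.1) for $\nu$.

Write $\omega(f_{n+p})=\rho^{n+p}-\delta$, where $\delta\ge0$. The $k$-th term of $h_n$, if nonzero, has value $W\rho^n-k\delta$. If $\delta>0$, these values are distinct, so $\omega(h_n)=W\rho^n-e\delta$. This contradicts (5.4). Thus $\delta=0$, and (1) follows by induction.

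**Proof of (2).** Since $\omega\le\nu$, there is a graded homomorphism $\iota:\operatorname{gr}_\omega\to\operatorname{gr}_\nu$. By (1), it sends $\xi_n$ to $[f_n]_\nu$. In particular, any $p$ consecutive $\xi_n$ are algebraically independent.

By (5.4), $P(\xi_n,\dots,\xi_{n+p})=0$ for every $n$. So the domain $A=\mathbb C[\xi_0,\xi_1,\dots]$ is algebraic over $A_0=\mathbb C[\xi_0,\dots,\xi_{p-1}]$. Consequently every nonzero ideal of $A$ contains a nonzero element of $A_0$. As $\iota$ is injective on $A_0$, it is injective on $A$. The required endomorphism is $\iota^{-1}\sigma\iota$.

**The Perron property.** Let $w_i$ be the weights of $\omega$. By (1),

$$\rho^n=\sum_i\alpha_{n,i}w_i\quad\text{with }\alpha_{n,i}\in\mathbb N.$$

So $\mathbb Z[\rho]$ lies in a finitely generated abelian group, and $\rho$ is an algebraic integer.

Let $\rho'$ be a conjugate. Extend the embedding $\mathbb Q(\rho)\to\mathbb C$, $\rho\mapsto\rho'$, to a $\mathbb Q$-linear map $\ell$ on the rational span of the $w_i$. Then

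$$|\rho'|^n=\Big|\sum_i\alpha_{n,i}\ell(w_i)\Big|\le\rho^n\max_i\frac{|\ell(w_i)|}{w_i}$$

for all $n$. Hence $|\rho'|\le\rho$. □

Orders of vanishing alone do not bound the errors from below, because the leading coefficients of $\Phi^n$ could be extremely small. The next lemma excludes this.

**Lemma 5.3.** *Let $Z$ be an irreducible complex affine variety. Let $\xi_0,\xi_1,\dots$ be nonconstant functions on $Z$, with $\xi_n$ given by a polynomial of degree $O(\rho^n)$. Suppose $\xi_n\mapsto\xi_{n+1}$ extends to a $\mathbb C$-endomorphism $\sigma$ of the field $\mathbb K$ that they generate. Then for every $\tau>\rho$ and every nonempty Euclidean open set $U\subset Z$,*

$$\sup_U|\xi_n|\ge\exp(-\tau^n)\quad\text{for all large }n.$$

*Proof.* The field $\mathbb K$ is finitely generated, being a subfield of $\mathbb C(Z)$. Choose a transcendence basis $u=(u_1,\dots,u_p)$ among the $\xi_n$. Choose a variety $Y$ with function field $\mathbb K$ such that $u:Y\to\mathbb C^p$ is a finite unramified covering of a Zariski open set.

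Let $m$ be the lift to $Y$ of the finite measure $(1+|u|^2)^{-p-1}d\mathrm{Leb}$. The endomorphism $\sigma$ is composition with a dominant rational map $g:Y\dashrightarrow Y$. Proper subvarieties have measure zero and will be ignored.

*Step 1: for each $a\in\mathbb K^*$ there is $C_a$ such that*

$$|\sigma^na|^{\pm1/(C_a\rho^n)}\in L^1(m)\quad\text{for all }n. \tag{5.5}$$

On $Z$, the function $\sigma^na$ is a quotient of polynomials of degree $O(\rho^n)$. Let $M(u,T)=\sum_{i=0}^eM_i(u)T^i$ be the irreducible polynomial with $M(u,\sigma^na)=0$. Then $M_0M_e\ne0$.

The degree of $M$ in any one variable is the number of points at which a general line parallel to that axis meets the image of $(u,\sigma^na)$. The preimage of this line in $Z$ is defined by $p$ equations. At most one has degree $O(\rho^n)$, and the others have bounded degree. By Bézout's inequality the preimage has $O(\rho^n)$ irreducible components, and each maps to one point. Thus $M$ has total degree $D=O(\rho^n)$.

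Cauchy's bound for roots gives

$$|\sigma^na|^{\pm1}\le C_n(1+|u|)^D\big(|M_0(u)|^{-1}+|M_e(u)|^{-1}\big).$$

A nonzero form of degree $D$ on $\mathbb P^p$ vanishes to order at most $D$ at each point. By Weierstrass preparation, its modulus to the power $-1/D$ is locally integrable. This proves (5.5).

*Step 2: a volume estimate.* Let $\theta=\det(\partial(\sigma u)/\partial u)\in\mathbb K^*$. The Jacobian of $g^N$ with respect to $m$ is

$$J_N=\Big(\frac{1+|u|^2}{1+|\sigma^Nu|^2}\Big)^{p+1}\prod_{j<N}|\sigma^j\theta|^2 .$$

We have $\sum_{j\le N}\rho^j=O(\rho^N)$. So (5.5) and Hölder's inequality give $J_N^{-1/D_N}\in L^1(m)$ with $D_N=C\rho^N$, where $C\ge1$ is independent of $N$.

Fix $N$ such that $\beta:=D_N+1<\tau^N$. For a Borel set $\Omega$, we have $\int_{g^{-N}\Omega}J_N\,dm=\deg(g^N)\,m(\Omega)$, where $\deg$ is the topological degree. By Hölder's inequality,

$$m(g^{-N}\Omega)\le\Big(\int_{g^{-N}\Omega}J_N\,dm\Big)^{1/\beta}\Big(\int J_N^{-1/D_N}dm\Big)^{D_N/\beta}\le C\,m(\Omega)^{1/\beta}.$$

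Iterating gives $m(g^{-Nl}\Omega)\le C\,m(\Omega)^{\beta^{-l}}$, with $C$ independent of $l$.

*Step 3: conclusion.* Write $n=Nl+i$ with $0\le i<N$. By (5.5), there is $\kappa>0$ such that $m\{|\xi_i|<\epsilon\}\le C\epsilon^\kappa$ for these $i$. Since $\xi_n=\xi_i\circ g^{Nl}$,

$$m\{|\xi_n|<e^{-\tau^n}\}\le C\exp(-\kappa\tau^n\beta^{-l})\longrightarrow0 .$$

The image of $U$ under the dominant map $Z\dashrightarrow Y$ has nonempty interior, hence positive measure. For large $n$ it cannot be contained in the set on the left. □

**Proposition 5.4.** *If $\Phi$ is real analytic, then for almost every $t\in\mathbb R^d$ near $0$,*

$$\lim_{n\to\infty}\big(-\log|\Phi^n(t)|\big)^{1/n}=\rho .$$

*Proof.* Choose $R<1$ such that $\Phi$ is holomorphic and $|\Phi(t)|\le|t|/2$ on the complex ball $\mathbb B_R$. The Schwarz lemma gives $|\Phi^n(t)|\le(|t|/R)^{c_n}$. So the lower limit is at least $\rho$.

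Take $\omega,f_n,\xi_n$ from Proposition 5.2. In the notation of section 4, regard $\xi_n$ as a function on $Z=E\times\mathbb C^k$. We claim that it has degree $O(\rho^n)$.

Since $\omega(\mathfrak m)=1$, replacing $f_n$ by its Taylor polynomial of degree $\lfloor\rho^n\rfloor$ does not change $\xi_n$. The exponents in $\xi_n$ satisfy $|\alpha|\le\rho^n/\min w$. In a fixed affine embedding of $X$, each derivation $\partial_{z_i}$ raises degrees by at most a constant. The claim now follows from (4.1), and Lemma 5.3 applies.

Take a polydisc in the coordinates $(z,y)$, centered on $E$, that $\pi$ maps into $\mathbb B_{R/3}$. On the polydisc of half the radius, viewed as an open subset of $Z$, Cauchy's estimates give $|\xi_n|\le2^d\sup_{\mathbb B_{R/3}}|f_n|$. Hence, for $\tau>\rho$ and large $n$, there is $a_n\in\mathbb B_{R/3}$ with

$$\varphi_n(a_n)\ge-2\tau^n,\qquad\text{where }\varphi_n=\log|\Phi^n|.$$

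The functions $\varphi_n$ are plurisubharmonic and negative on $\mathbb B_R$. The ball with center $a_n$ and radius $2R/3$ contains $\mathbb B_{R/3}$ and lies in $\mathbb B_R$. So the sub-mean inequality gives $\int_{\mathbb B_{R/3}}\varphi_n\ge-C\tau^n$. The finitely many remaining $\varphi_n$ are also integrable, since $\Phi^n\not\equiv0$.

For $\tau'>\tau$, the sum $\varphi=\sum_n\tau'^{-n}\varphi_n$ is therefore plurisubharmonic and not identically $-\infty$. A pluripolar set meets $\mathbb R^d$ in a Lebesgue null set, so $\varphi(t)$ is finite for almost every real $t\in\mathbb B_R$. At such a point, $-\varphi_n(t)\le|\varphi(t)|\tau'^n$ for all $n$. Letting $\tau$ and $\tau'$ decrease to $\rho$ along a sequence completes the proof. □

## 6. Rayleigh quotient iteration

We return to (1.2). For $h\in T_{\boldsymbol v}\mathcal M$, let

$$\boldsymbol G(h)=-\tfrac12\boldsymbol L_{\boldsymbol{xx}}[h,h]-\boldsymbol L_{\boldsymbol{x\lambda}}[h,\boldsymbol J_{\mathcal R}h]-\tfrac12\boldsymbol L_{\boldsymbol{\lambda\lambda}}[\boldsymbol J_{\mathcal R}h,\boldsymbol J_{\mathcal R}h]$$

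be the tensor of [13], evaluated at the solution. Let $\boldsymbol r''$ be the second derivative of $\eta\mapsto\boldsymbol r(\boldsymbol v,\eta)$ at $0$. Define the quadratic map $Q:T_{\boldsymbol v}\mathcal M\to T_{\boldsymbol v}\mathcal M$ by

$$Q(h)=B^{-1}\Pi\big(\tfrac12\boldsymbol L_{\boldsymbol x}\boldsymbol r''[h,h]-\boldsymbol G(h)\big). \tag{6.1}$$

We write $Q^{\circ s}$ for its $s$-th iterate. The following expansion underlies the cubic criterion of [13, 14]. We include its short proof.

**Lemma 6.1.** *Suppose the solution is nondegenerate and the data are $C^\infty$ (respectively analytic). Then so is $\Phi$. In the chart given by orthogonal projection of $\boldsymbol x-\boldsymbol v$ to $T_{\boldsymbol v}\mathcal M$, we have $\Phi(t)=Q(t)+O(|t|^3)$.*

*Proof.* Put $\mathcal L=(\boldsymbol L,\boldsymbol C)$. Nondegeneracy makes $\boldsymbol J_{\mathcal L}$ invertible. For $\boldsymbol x\in\mathcal M$, the Newton step $(\eta,\delta)$ of $\mathcal L$ at $(\boldsymbol x,\mathcal R(\boldsymbol x))$ satisfies

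$$\boldsymbol L_{\boldsymbol x}\eta+\boldsymbol L_{\boldsymbol\lambda}\delta=-\boldsymbol L,\qquad \boldsymbol J_{\boldsymbol C}\eta=0.$$

Applying $\Pi$ shows that $\eta$ is the step in (1.2). This gives the regularity of $\Phi$.

Put $\hat t=(t,\boldsymbol J_{\mathcal R}t)$, and let $q(t)$ be the $E_{in}$ component of $\frac12\boldsymbol J_{\mathcal L}^{-1}\mathcal L''[\hat t,\hat t]$. The Newton error formula gives $\boldsymbol x+\eta=\boldsymbol v+q(t)+O(|t|^3)$. Since $\eta=-t+O(|t|^2)$, the quadratic part of $\Phi-\boldsymbol v$ is $q(t)+\frac12\boldsymbol r''[t,t]$. It is tangent at $\boldsymbol v$ because $\Phi$ takes values in $\mathcal M$. Finally $\Pi\boldsymbol L_{\boldsymbol x}q=-\Pi\boldsymbol G$, which gives (6.1). □

Let $\rho_s$ be the positive root of $t^s=t^{s-1}+\dots+t+3$. The first values are

$$\rho_1=3,\qquad \rho_2=\tfrac12(1+\sqrt{13})\approx2.303,\qquad \rho_3\approx2.130,$$

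and $\rho_s$ decreases strictly to 2.

**Theorem 6.2.** *Let $(\boldsymbol v,\boldsymbol\mu)$ be a nondegenerate solution of (1.1), with $C^\infty$ data and $d=\dim\mathcal M$. Let $\rho$ be the order (1.3) of the RQI, and put $e_n=\|\boldsymbol x_n-\boldsymbol v\|$.*

**(a)** *Either $\rho=\infty$, or $\rho$ is a weak Perron number of degree at most $d$ and $\rho^n/C\le c_n\le\rho^n$. For fixed $d$, only finitely many orders lie in any bounded interval.*

**(b)** *If $Q^{\circ d}\not\equiv0$, then $\rho=2$. If $Q^{\circ s}\equiv0$, then for $\boldsymbol x_0\in\mathcal M$ near $\boldsymbol v$,*

$$e_{n+s}\le C\,e_n^3\,e_{n+1}\cdots e_{n+s-1}, \tag{6.2}$$

*and $\rho\ge\rho_s$. In particular, no order lies strictly between $2$ and $\rho_d$.*

**(c)** *For every $\boldsymbol x_0\in\mathcal M$ near $\boldsymbol v$, we have $\liminf(-\log e_n)^{1/n}\ge\rho$. If the data are real analytic, then for almost every such $\boldsymbol x_0$,*

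$$\lim_{n\to\infty}(-\log e_n)^{1/n}=\rho .$$

For $s=1$, (6.2) is the usual cubic estimate. Part (b) shows that the second derivatives entering the cubic criterion decide completely whether the order exceeds 2.

*Proof.* We work in the chart of Lemma 6.1, where the iterates $t_n$ have norm comparable to $e_n$.

(a) Apply Propositions 5.1 and 5.2 to the Taylor series of $\Phi$. A bound on $\rho$ bounds all its conjugates, and hence the coefficients of its monic minimal polynomial. This gives the finiteness statement.

(b) The Zariski closures of the sets $Q^{\circ j}(\mathbb C^d)$ are irreducible and nested. Once two consecutive ones agree, the sequence is constant. So if some iterate of $Q$ vanishes, their dimensions decrease strictly to zero, and $Q^{\circ d}\equiv0$.

Thus $Q^{\circ d}\not\equiv0$ implies that no iterate vanishes. Since $\Phi^n=Q^{\circ n}+O(|t|^{2^n+1})$, we then have $c_n=2^n$.

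Now suppose $Q^{\circ s}\equiv0$. Let $\delta_j(t)$ be the distance from $t$ to the closure of $Q^{\circ j}(\mathbb R^d)$. Then $\delta_0=0$ and $\delta_s(t)=|t|$. A nearest point $t'$ in this closure satisfies $|t'|\le2|t|$, so $|Q(t)-Q(t')|\le C|t|\delta_j(t)$. Therefore

$$\delta_{j+1}(\Phi(t))\le C|t|\big(\delta_j(t)+|t|^2\big).$$

Also $|\Phi(t)|^2\le C|t|^3$. So $\Lambda_j(t)=\delta_j(t)+|t|^2$ satisfies

$$\Lambda_{j+1}(\Phi(t))\le C|t|\Lambda_j(t).$$

Apply this $s$ times, starting from $\Lambda_0(t_n)=|t_n|^2$. Since $\Lambda_s(t)\ge|t|$, we obtain (6.2).

Comparing orders of vanishing in (6.2) gives $c_{n+s}\ge c_{n+s-1}+\dots+c_{n+1}+3c_n$. By induction $c_n\ge\rho_s^n/C$, so $\rho\ge\rho_s$.

(c) For any $N\ge1$ and any integer $c$ with $2\le c\le c_N$, we have $e_{n+N}\le Ce_n^c$ for large $n$. So the lower limit is at least $c^{1/N}$, and hence at least $\rho$. This also settles the case $\rho=\infty$. For analytic data and finite $\rho$, apply Proposition 5.4. □

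The next theorem shows that the Perron condition and the bounds $\rho_s$ are best possible. By a *tensor RQI* we mean (1.2) on the unit sphere, with

$$\boldsymbol L=\boldsymbol F(\boldsymbol x)-\lambda\boldsymbol x,\qquad \boldsymbol F(\boldsymbol x)=\mathcal T(\boldsymbol I,\boldsymbol x,\dots,\boldsymbol x),\qquad \mathcal R=\boldsymbol x^T\boldsymbol F,$$

and the projection retraction. The real tensor $\mathcal T$ need not be symmetric.

**Theorem 6.3.**1. *Every weak Perron number $\gamma\ge2$ is the order of a tensor RQI at a nondegenerate eigenpair. The order and size of the tensor depend on $\gamma$.*
2. *For every $s\ge1$ there is a tensor RQI with $d=s$, $Q^{\circ s}\equiv0$, and order exactly $\rho_s$.*

*Proof.* **Prescribing the iteration.** Let $\Psi$ be an analytic map of the sphere near $\boldsymbol v$, fixing $\boldsymbol v$ and with zero differential there. We show that tensor RQIs match $\Psi$ to any finite order.

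Define an analytic vector field $N$ by $\boldsymbol r(\boldsymbol x,-N(\boldsymbol x))=\Psi(\boldsymbol x)$. It vanishes at $\boldsymbol v$ and has differential the identity there. By Poincaré's linearization theorem, there are analytic coordinates $y$ in which $N=\sum y_i\partial_{y_i}$.

Let $\nabla$ be the Levi-Civita connection. Choose an analytic frame $\varepsilon_i$ that is parallel along the rays of these coordinates, and put $V=\sum y_i\varepsilon_i$. Then $\nabla_NV=V$, and $\nabla V$ is invertible at $\boldsymbol v$. So the equation $\nabla_\eta V=-V$ has the solution $\eta=-N$, and the corresponding Newton map is $\Psi$.

Write $\boldsymbol x=(t_0,t)$ and $\boldsymbol v=(1,0)$. Given $q$, let $P$ be the Taylor polynomial of degree $q$ of $V/t_0^q$ in the coordinates $t/t_0$. The map $\boldsymbol F=t_0^qP(t/t_0)$ is a homogeneous polynomial, so it comes from a tensor. Its tangential part on the sphere is $\tilde V=V+O(|t|^{q+1})$.

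For this tensor, (1.2) reads $\nabla_\eta\tilde V=-\tilde V$. Hence the eigenpair $(\boldsymbol v,0)$ is nondegenerate and

$$\Phi=\Psi+O(|t|^{q+1}). \tag{6.3}$$

**Monomial maps.** Let $A$ be an irreducible nonnegative integer matrix with all row sums at least 2. Let $\gamma$ be its spectral radius, and $w$ a positive vector with $Aw=\gamma w$. Take $\Psi_i=\prod_jt_j^{A_{ij}}$, and choose $q\ge2$ with $(q+1)\min w>\gamma\max w$. By (6.3) and Lemma 2.1, the tensor RQI has order $\gamma$.

For (1), the case $\gamma=2$ is given by $A=(2)$, so let $\gamma>2$. Some power of a weak Perron number strictly dominates its other conjugates [3]. By Lind's theorem [11], $\gamma$ is then the spectral radius of an irreducible nonnegative integer matrix $A_0$.

A rational approximation to its Perron vector gives a positive integer vector $a$ with $A_0a\ge2a$. From such a vector, the state-splitting algorithm of [1] (see [12, Chapter 5]) produces an irreducible matrix with the same spectral radius and all row sums at least 2. This proves (1).

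For (2), take

$$\Psi(t)=(t_s^3,\;t_1t_s,\;\dots,\;t_{s-1}t_s).$$

Its quadratic part is $(0,t_1t_s,\dots,t_{s-1}t_s)$, whose $j$-th iterate has its first $j$ components equal to zero. The exponent matrix is irreducible. Its eigenvector equations are $\gamma w_1=3w_s$ and $\gamma w_{i+1}=w_i+w_s$. They give $\gamma^s=\gamma^{s-1}+\dots+\gamma+3$, so $\gamma=\rho_s$. □

**Remark 6.4.**

- The proofs of Theorem 6.2(a) and (c) use only the regularity of $\Phi$ and $D\Phi(\boldsymbol v)=0$. They apply equally to Newton's method, and to the Rayleigh–Chebyshev iteration with a smooth (respectively analytic) choice of step.
- We do not claim almost everywhere equality in (c) for data that are only $C^\infty$.
- We do not determine which weak Perron numbers occur in a prescribed dimension, or for symmetric tensors.

## 7. Examples

### 7.1. Optimization on embedded manifolds

Let $\ell=f-\boldsymbol\lambda^T\boldsymbol C$ and $\boldsymbol L=\nabla_{\boldsymbol x}\ell$, with $C^\infty$ data. Use the least squares multiplier, the orthogonal projection $\Pi$, and a second-order retraction. Then $B$ is the Riemannian Hessian, and at the solution

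$$\boldsymbol J_{\mathcal R}=(\boldsymbol J_{\boldsymbol C}\boldsymbol J_{\boldsymbol C}^T)^{-1}\boldsymbol J_{\boldsymbol C}\,\ell_{\boldsymbol{xx}},\qquad \boldsymbol r''=-\boldsymbol J_{\boldsymbol C}^T(\boldsymbol J_{\boldsymbol C}\boldsymbol J_{\boldsymbol C}^T)^{-1}\boldsymbol C''.$$

Substituting in (6.1) gives $BQ=\nabla\psi$ on $T_{\boldsymbol v}\mathcal M$, where

$$\psi(h)=\tfrac16\ell_{\boldsymbol{xxx}}[h,h,h]-\tfrac12(\boldsymbol J_{\mathcal R}h)^T\boldsymbol C''[h,h].$$

Suppose $B$ is positive definite and $\psi\ne0$. A maximizer of $\psi$ on the ellipsoid $\langle Bh,h\rangle=1$ satisfies $Q(h)=\kappa h$ with $\kappa\ne0$, so $Q$ is not nilpotent. Thus at a nondegenerate minimum the order is either 2 or at least 3, and the cubic criterion is necessary for any order above 2. The example in section 2 shows that this fails at saddle points.

### 7.2. Constraint manifolds of dimension two

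By Theorem 6.2, an order strictly between 2 and 3 must be a quadratic weak Perron number that is at least $\rho_2$. Listing the polynomials $t^2-at-b$ with $a\ge0$ leaves nine candidates:

$$\frac{1+\sqrt{13}}2,\quad 1+\sqrt2,\quad \sqrt6,\quad \frac{1+\sqrt{17}}2,\quad \frac{3+\sqrt5}2,\quad \sqrt7,\quad 1+\sqrt3,\quad \frac{1+\sqrt{21}}2,\quad \sqrt8 .$$

The first occurs by Theorem 6.3(2), and the third in section 2.

The order can also exceed 3 while $Q\ne0$. Applying the construction of Theorem 6.3 to $\Psi=(t_2^5,t_1^2)$ gives a tensor RQI of order $\sqrt{10}$ whose one-step estimate is only quadratic.

## REFERENCES

[1] R. L. Adler, D. Coppersmith, and M. Hassner, *Algorithms for sliding block codes*, IEEE Trans. Inform. Theory, 29 (1983), pp. 5–22.

[2] S. Boucksom, C. Favre, and M. Jonsson, *Valuations and plurisubharmonic singularities*, Publ. Res. Inst. Math. Sci., 44 (2008), pp. 449–494.

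[3] D. W. Boyd, *Irreducible polynomials with many roots of maximal modulus*, Acta Arith., 68 (1994), pp. 85–88.

[4] N.-B. Dang and C. Favre, *Spectral interpretations of dynamical degrees and applications*, Ann. of Math., 194 (2021), pp. 299–359.

[5] L. Ein, R. Lazarsfeld, and K. E. Smith, *Uniform approximation of Abhyankar valuation ideals in smooth function fields*, Amer. J. Math., 125 (2003), pp. 409–440.

[6] C. Favre and M. Jonsson, *Eigenvaluations*, Ann. Sci. École Norm. Sup., 40 (2007), pp. 309–349.

[7] V. Guedj, *Decay of volumes under iteration of meromorphic mappings*, Ann. Inst. Fourier, 54 (2004), pp. 2369–2386.

[8] S. Izumi, *A measure of integrity for local analytic algebras*, Publ. Res. Inst. Math. Sci., 21 (1985), pp. 719–735.

[9] A. Jaffe, R. Weiss, and B. Nadler, *Newton correction methods for computing real eigenpairs of symmetric tensors*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1071–1094.

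[10] M. Jonsson and M. Mustață, *Valuations and asymptotic invariants for sequences of ideals*, Ann. Inst. Fourier, 62 (2012), pp. 2145–2209.

[11] D. A. Lind, *The entropies of topological Markov shifts and a related class of algebraic integers*, Ergodic Theory Dynam. Systems, 4 (1984), pp. 283–300.

[12] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*, Cambridge University Press, 1995.

[13] D. Nguyen, *Lagrange multipliers and Rayleigh quotient iteration in constrained type equations*, arXiv:1908.00639, 2019.

[14] D. Nguyen, *Rayleigh quotient iteration, cubic convergence, and second covariant derivative*, later version of arXiv:1908.00639.

[15] S. T. Smith, *Optimization techniques on Riemannian manifolds*, Fields Inst. Commun., 3 (1994); arXiv:1407.5965.

[16] D. A. Stepanov, *A note on the dual complex associated to a resolution of singularities*, Russian Math. Surveys, 61 (2006), pp. 181–183.

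[17] A. Thuillier, *Géométrie toroïdale et géométrie analytique non archimédienne. Application au type d'homotopie de certains schémas formels*, Manuscripta Math., 123 (2007), pp. 381–451.
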